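# On Optimal Confidence Bands for Monotone and Concave Frontier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The data envelopment analysis (DEA) estimator is a sure lower bound for a monotone and concave production frontier. To assess all firms at once, one also needs an upper bound that holds at all input levels simultaneously. In this paper we construct such a band for any number $p$ of inputs. Its coverage is guaranteed for every sample size, every design and every monotone concave frontier, provided that the inefficiencies are independent and have concave distribution functions, which may be unknown and may differ between firms.

We then study its width for i.i.d. firms whose density is bounded away from zero at the frontier. If the frontier is slightly smoother than twice differentiable, the mean width has the pointwise order $n^{-2/(p+2)}$, with no logarithmic factor. Simultaneous coverage is then even free of cost in the constant. At interior points with positive slopes, nonsingular curvature and continuous density, a randomized version of the band is asymptotically most accurate, and shortest, among all *pointwise* confidence sets with the same guarantee. We find the critical modulus of continuity of the Hessian below which a logarithmic factor cannot be avoided. The same band attains the optimal rate on both sides of this threshold, and over all bounded monotone concave frontiers.

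*AMS 2020 subject classification.* Primary 62G15; secondary 62G20, 60D05.

*Key words.* Confidence band, data envelopment analysis, frontier function, most accurate confidence set, one-sided errors, reflection.

## 1 Introduction

Let $n$ firms use inputs $X_i\in\mathcal X=[0,1]^p$ to produce outputs

$$Y_i=g(X_i)-U_i,\qquad U_i\ge 0,\qquad i=1,\dots,n, \tag{1.1}$$

where $g$ is concave and nondecreasing in each input. We want intervals $B_n(x)$ such that, with probability at least $1-\alpha$, $g(x)\in B_n(x)$ for all $x$.

In productivity analysis $g$ is the production frontier and $U_i$ is the inefficiency of firm $i$. Firms are usually singled out after the data have been inspected, and rankings involve all of them. A band suits both purposes, because the intervals $B_n(X_i)-Y_i$ cover all the inefficiencies jointly. It also gives a test of any parametric model for $g$.

The standard nonparametric estimator of $g$ is the DEA estimator $\hat g$ of Farrell (1957) and Charnes, Cooper and Rhodes (1978). For $p=1$, Gijbels, Mammen, Park and Simar (1999) found its limit distribution at a point and derived asymptotic pointwise intervals. They posed the construction of a band as an open problem, in particular for model (1.1), and suggested starting from the distribution of $\sup|\hat g-g|$. For smooth and strictly curved boundaries, the maximal error of a convex hull has order $(\log n/n)^{2/(p+2)}$; see Bárány (1989) and Bräker, Hsing and Bingham (1998). A band calibrated in this way is therefore wider than a pointwise interval by an unbounded factor.

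In this paper we take another route. We fit a trial surface to a small part of the sample. If no other firm lies above it, we reflect those firms in the surface. With high probability only a few of the reflected points can lie below $g$. This is a single statement about the whole frontier, so no correction for multiplicity is needed, and concavity turns it into an upper bound at every input level. A poor trial surface makes the band wider but does not affect its validity.

We call a procedure *honest* if it keeps its level for all monotone concave frontiers and all independent inefficiencies with concave distribution functions. Our band is honest. We prove a finite sample bound on the accuracy of every honest confidence set for a single value $g(x)$. Under the smoothness and density conditions of Section 2.2, the randomized band attains this bound asymptotically, although it covers the whole frontier. We also determine how much smoothness is needed to remove the logarithm from the mean width.

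Pointwise limit theory for several inputs is due to Jeong and Park (2006) and Kneip, Simar and Wilson (2008). It gives asymptotic intervals at smooth frontiers. For convex regression with two-sided noise, see Dümbgen (2003) on honest bands, which carry a logarithmic factor, and Cai, Low and Xia (2013) on pointwise intervals that are optimal up to constants. We know of no earlier band for a concave frontier that is honest and has the pointwise order of width.

Several of our tools are borrowed. Nonincreasing inefficiency densities were assumed by Banker (1993). Reflection at an estimated endpoint goes back to Robson and Whitlock (1964). We use sample splitting and statistics of mean at most one as Wasserman, Ramdas and Balakrishnan (2020) do, and the randomized Markov inequality of Ramdas and Manole (2023). The trial surfaces are polynomial envelopes, as in Hall, Park and Stern (1998) and Jirak, Meister and Reiß (2014). Conditioning on a hull is used by Baldin and Reiß (2016) and Last and Molchanov (2022).

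Three restrictions should be kept in mind. First, our results concern the width at a given point and the mean width. The maximal width keeps its logarithm, since the band must reach from $\hat g$ to $g$ in the largest gap of the data. Second, exact optimality at a fixed level uses randomization; without it we obtain optimality to first order as $\alpha\to0$. Third, our tuning constants are chosen for the proofs, and we report no simulations.

Section 2 states the main results. Section 3 makes them explicit for one input. The proofs are in Section 4.

## 2 The Main Results

### 2.1 Construction of the band

Let $\mathcal G$ be the class of concave, componentwise nondecreasing functions from $\mathcal X$ to $[-\infty,\infty)$. The DEA estimator

$$\hat g(u)=\max\Big\{\sum_i\lambda_iY_i \ \Big|\ \sum_i\lambda_iX_i\le u,\ \sum_i\lambda_i=1,\ \lambda_i\ge0\Big\},\qquad \max\emptyset=-\infty,$$

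is the least member of $\mathcal G$ lying above the data. We write $\hat g_{x,y}$ for the DEA estimator computed after adding an artificial firm $(x,y)$. Note that $\hat g_{x,y}(x)=\max\{y,\hat g(x)\}$.

Our basic assumption is the following.

**(A1)** Model (1.1) holds with $g\in\mathcal G$ finite at the $X_i$. Given the inputs, the $U_i$ are independent and their distribution functions $F_i$ are concave on $[0,\infty)$.

This covers all nonincreasing densities, and it allows a firm to be fully efficient with positive probability. Some condition of this kind is needed, since a very thin layer of mass above the data can never be detected.

Fix a set $J\subset\{1,\dots,n\}$ and a number $M\ge1$. A *trial surface* is a function $h:\mathcal X\to(-\infty,\infty]$ that depends only on the firms outside $J$. For $i\in J$ define the reflected output

$$Y_i^*=h(X_i)+\{h(X_i)-Y_i\}/M .$$

For a candidate frontier $\gamma\in\mathcal G$, let $N(\gamma)=\#\{i\in J\mid Y_i^*<\gamma(X_i)\}$ and

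$$\Lambda(\gamma)=(1+1/M)^{N(\gamma)}\,\mathbf 1\{Y_i\le h(X_i)\text{ for all }i\in J\}. \tag{2.1}$$

Let $\Lambda_n$ be a convex combination, with nonrandom weights, of statistics of this form. Let $V$ be either the constant 1 or an independent uniform variable on $(0,1)$. In the second case we call the band *randomized*. For $0<\alpha<1$ put

$$B_n(x)=\{y\ge\hat g(x)\mid \Lambda_n(\hat g_{x,y})<V/\alpha\}. \tag{2.2}$$

Since $\Lambda_n$ is nondecreasing in $\gamma$, this set is empty or is an interval with left endpoint $\hat g(x)$.

**Theorem 1** *Assume (A1). Then, for every $n$ and conditionally on the inputs,*

$$P\{g(x)\in B_n(x)\text{ for all }x\text{ at which }g\text{ is finite}\}\ge1-\alpha .$$

For example, take one trial surface, $M=V=1$ and $\alpha=1/32$. If no firm in $J$ exceeds the surface, the band is the envelope of all monotone concave functions that lie above the data and above at most four reflected points.

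We now fix the combination used in the rest of the paper. Divide $\mathcal X$ into cubes of side $b$. On each cube, consider the polynomials of degree at most two that lie above the firms $i\notin J$ in that cube. Take one with the smallest integral over the cube, or $+\infty$ if there is no minimizer. Call the resulting function $q_{b}$.

For $n\ge3$ let $r_n=n^{-2/(p+2)}$ and $L=\max(2,\log\log n)$. We use three groups of trial surfaces.

1. The main surface is $h=q_b+r_n/L$, with $J=\{i>n/L\}$, $M=L$ and $1/b=\lceil n^{1/(p+2)}(\log n)^{-1/p}L^{-3}\rceil$. It has weight $1-1/L$.
2. The surfaces $h=q_{2^{-j}}+2^{-k}$, for integers $0\le j,k\le\log_2n$, are used with $J=\{i>n/2\}$ and $M=1$. They share the weight $1/(2L)$ equally.
3. The affine functions with coefficients in $n^{-2}\mathbb Z\cap[-n^2,n^2]$ are used with $J=\{1,\dots,n\}$ and $M=1$. They share the weight $1/(2L)$ equally.

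No choice depends on the curvature or smoothness of $g$, or on the density. The last two groups serve only to control the width at rough frontiers.

**Remark 1** Theorems 1 and 2 hold, with the same proofs, if monotonicity is dropped from $\mathcal G$ and $\hat g$ is the least concave majorant of the data. They then apply to directional inefficiencies with several outputs, once the chosen direction is taken as the last coordinate axis and (A1) is assumed in these coordinates.

### 2.2 Comparison with pointwise confidence sets

A possibly randomized set $B\subset\mathbb R$ is *honest for $g(x)$* if $P\{g(x)\in B\}\ge1-\alpha$, conditionally on the inputs, in every model that satisfies (A1) and has $g(x)$ finite. By Theorem 1, $B_n(x)$ is honest for each $x$. The next result limits the accuracy of all such sets, including those tailored to the true frontier and the true densities.

**Theorem 2** *Fix the inputs and assume (A1). Suppose that each $U_i$ has a nonincreasing right-continuous density $f_i$. For $y\in\mathbb R$ put*

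$$T(x,y)=\sum_{i=1}^n f_i(0)\,\{\hat g_{x,y}(X_i)-g(X_i)\}_+ ,$$

*where $\infty\cdot0=0$. Then every set $B$ that is honest for $g(x)$ satisfies*

$$P(y\in B)\ \ge\ E\big[\mathbf 1\{\hat g(x)\le y\}\,(1-\alpha e^{T(x,y)})_+\big]. \tag{2.3}$$

For the asymptotic results we need further conditions.

**(A2)** The pairs $(X_i,U_i)$ are i.i.d., and $g\in\mathcal G$ takes values in $[0,1]$. For some $c_0>0$, the density $f_X$ of $X_i$ is at least $c_0$ on $\mathcal X$, and $P(U_i\le t\mid X_i)\ge c_0t$ for $0\le t\le1$.

Under (A2), the *length* $|B|$ of a confidence set means the Lebesgue measure of $B\cap[0,1]$.

For $\beta\ge0$ and $R>0$, let $\mathcal G(\beta,R)$ consist of the twice continuously differentiable $g\in\mathcal G$ with values in $[0,1]$ and

$$\|D^2g(u)-D^2g(u')\|\le R\,\{\log(e+1/|u-u'|)\}^{-\beta}\qquad\text{for }u\ne u'.$$

A Hölder continuous Hessian satisfies this for every $\beta$, with a suitable $R$.

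The last condition concerns a single point $x$.

**(A3)** The point $x$ is interior to $\mathcal X$, all components of $\nabla g(x)$ are positive, and $A=-D^2g(x)/2$ is positive definite. The density $f_X$ is continuous at $x$. Given $X_i=u$, $U_i$ has a nonincreasing right-continuous density $f(t\mid u)$, which is jointly continuous at $(t,u)=(0,x)$.

Let $f_0=f_X(x)f(0\mid x)$ be the density of the firms at $(x,g(x))$, and put

$$\rho_n=(\det A/f_0^2)^{1/(p+2)}\,n^{-2/(p+2)} .$$

To describe the limit, let $\eta$ be a Poisson process of unit intensity on $\{(v,z)\in\mathbb R^p\times\mathbb R\mid z\le-|v|^2\}$. Let $\varphi$ be the least concave majorant of $\eta$, and $\varphi_s$ that of $\eta\cup\{(0,s)\}$. Define

$$\tau(s)=\int\{\varphi_s(v)+|v|^2\}_+\,dv,\qquad Q_\alpha(s)=E\big[\mathbf 1\{\varphi(0)\le s\}(1-\alpha e^{\tau(s)})_+\big].$$

Thus $\tau(s)$ is the volume by which the enlarged hull protrudes from the paraboloid.

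**Theorem 3** *Assume (A2), (A3) and $g\in\mathcal G(\beta,R)$ with $\beta>2/p$. For the randomized band and every $s\in\mathbb R$,*

$$\lim_{n\to\infty}P\{g(x)+s\rho_n\in B_n(x)\}=Q_\alpha(s). \tag{2.4}$$

*For every sequence of sets $B_n'$ that are honest for $g(x)$, and every $s\in\mathbb R$,*

$$\liminf_{n\to\infty}P\{g(x)+s\rho_n\in B'_n\}\ge Q_\alpha(s). \tag{2.5}$$

So one band minimizes the limiting probability of covering each local false value, at every point and in every model satisfying these conditions. Integration over $s$, as in Pratt (1961), gives the lengths. Let $\omega_p$ be the volume of the unit ball in $\mathbb R^p$, and put

$$\kappa_\alpha=\int_{-\infty}^\infty Q_\alpha(s)\,ds,\qquad s_\alpha=\Big\{\frac{(p+1)(p+2)}{2\omega_p}\log\frac1\alpha\Big\}^{2/(p+2)} .$$

**Corollary 1** *Under the assumptions of Theorem 3, the randomized band satisfies*

$$\lim_{n\to\infty}E|B_n(x)|/\rho_n=\kappa_\alpha\le\liminf_{n\to\infty}E|B_n'|/\rho_n ,$$

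*and $0<\kappa_\alpha<\infty$. As $\alpha\to0$ we have $\kappa_\alpha\sim s_\alpha$, and for the band with $V=1$ we also have $\limsup_nE|B_n(x)|/\rho_n\sim s_\alpha$.*

**Remark 2** The proof of Theorem 2 uses models in which firms have different distributions. Little is gained by asking only for unconditional coverage for i.i.d. firms with nonincreasing inefficiency densities. For $s>0$ let

$$\tau_0(s)=\int(\sqrt s-|v|)_+^2\,dv=\frac{2\omega_p\,s^{1+p/2}}{(p+1)(p+2)} .$$

Let $g_*$ be the least member of $\mathcal G$ above $g$ and the point $(x,g(x)+s\rho_n)$. Extend the joint density of $(X_i,Y_i)$ from $g$ up to $g_*$, keeping it constant in the output, and normalize. The normalizing constant is $1+\{\tau_0(s)+o(1)\}/n$. Coverage in this i.i.d. model therefore gives (2.5) with $(1-\alpha e^{\tau_0(s)})_+$ in place of $Q_\alpha(s)$. The integral of this bound over $s>0$ is positive, and it is equivalent to $s_\alpha$ as $\alpha\to0$.

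### 2.3 The mean width and the critical smoothness

For a band $B$ let $W(B)=\int_{\mathcal X}|B(x)|\,dx$. Condition (A3) is not needed in this subsection, and $V$ may be of either kind.

**Theorem 4** *(i) Assume (A2). Then*

$$EW(B_n)\le C\,n^{-2/(p+2)}\times\begin{cases}(\log n)^{2/(p+2)}&\text{for every }g,\\ (\log n)^{(2-p\beta)/(p+2)}&\text{if }g\in\mathcal G(\beta,R),\ 0\le\beta<2/p,\\ 1&\text{if }g\in\mathcal G(\beta,R),\ \beta>2/p.\end{cases}$$

*The constant $C$ depends only on $p$, $\alpha$, $c_0$ and, in the last two cases, on $\beta$ and $R$.*

*(ii) Let $X_i$ be uniform on $\mathcal X$ and let $U_i$ be standard exponential, all independent. Let $0\le\beta<2/p$. Suppose that intervals $B_n'(x)$ have simultaneous coverage at least $1-\alpha$ for every $g\in\mathcal G(\beta,R)$. Then, for some $c>0$ and all large $n$,*

$$\sup_{g\in\mathcal G(\beta,R)}EW(B_n')\ge c\,n^{-2/(p+2)}(\log n)^{(2-p\beta)/(p+2)} .$$

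Part (ii) shows that the second rate in (i) is optimal and, with $\beta=0$, that the first is too. The third is optimal among honest bands, by Corollary 1 and Fatou's lemma. Hence the critical smoothness is $\beta=2/p$. In particular, continuity of the Hessian does not suffice for a band of pointwise order. We do not settle the case $\beta=2/p$ itself.

## 3 The Case of One Input

For $p=1$, $\rho_n$ is the scale used by Gijbels et al. (1999). Their Corollary 1 gives, for $s<0$,

$$P\{\varphi(0)\le s\}=G(s)=\tfrac12(-s)^{3/2}\int_0^\infty(1+u^2)\exp\{-\tfrac16(-s)^{3/2}(u+u^{-1})^3\}\,du .$$

Since $\tau(s)=0$ for $s\le0$, we have $Q_\alpha(s)=(1-\alpha)G(s)$ for $s<0$.

For $s>0$, rotate a ray from $(0,s)$ downwards in the right half-plane until it meets a point of $\eta$. It then cuts the parabola at abscissas $v<v'$ with $vv'=s$. The area it has swept below the parabola is $(v'-v)^3/6$, and this area is standard exponential. The area between the ray and the parabola over $[0,v]$ is $sv/2-v^3/6$. The two half-planes are independent. So, with independent standard exponential variables $\xi_1$ and $\xi_2$,

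$$\tau(s)\overset{d}{=}\sum_{j=1}^2\Big(\frac{s\,v_j}{2}-\frac{v_j^3}{6}\Big),\qquad v_j=\tfrac12\Big\{\sqrt{4s+(6\xi_j)^{2/3}}-(6\xi_j)^{1/3}\Big\},$$

and $Q_\alpha(s)=E(1-\alpha e^{\tau(s)})_+$ is an explicit double integral.

Intervals that are not honest can be shorter. The 95% interval of Gijbels et al. has upper endpoint $\hat g(x)+\{2.2962+o_P(1)\}\rho_n$, so it excludes $g(x)+2.3\rho_n$ with probability tending to one. The argument of Remark 2 shows that its worst-case noncoverage is asymptotically at least $\exp\{-\tau_0(2.3)\}>0.09$. This is compatible with its asymptotic validity at each fixed smooth frontier.

## 4 Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Lebesgue measure is written $\operatorname{vol}$.

### 4.1 Proof of Theorem 1

Consider one statistic (2.1), and condition on the inputs and on the firms outside $J$. Then $\Lambda(g)$ is a product of independent factors, one for each $i\in J$. Put $w=g(X_i)-h(X_i)$.

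If $w\le0$, then $Y_i\le h(X_i)$ and $Y_i^*\ge g(X_i)$, so the factor is 1.

If $w>0$, the factor is 0 when $U_i<w$, is $1+1/M$ when $w\le U_i<(M+1)w$, and is 1 otherwise. Its mean is

$$1-F_i(w)+\{F_i((M+1)w)-F_i(w)\}/M .$$

This is at most 1, because concavity and $F_i(0)\ge0$ give $F_i((M+1)w)\le(M+1)F_i(w)$.

Hence $E\Lambda_n(g)\le1$, and for either choice of $V$,

$$P\{\Lambda_n(g)\ge V/\alpha\}\le\alpha E\Lambda_n(g)\le\alpha .$$

Whenever $g(x)$ is finite, $\hat g\le\hat g_{x,g(x)}\le g$. So on the event $\Lambda_n(g)<V/\alpha$, monotonicity of $\Lambda_n$ gives $g(x)\in B_n(x)$ for all such $x$. ∎

### 4.2 Proof of Theorem 2

Put $\gamma=\hat g_{x,y}$ and $I=\{i\mid Y_i=\gamma(X_i)\}$. For a fixed index set $I_0$, let $\gamma_0$ be the DEA estimator based on $(x,y)$ and the firms in $I_0$. A DEA production set is a polyhedron without lines. It is therefore generated by its extreme points and its recession cone, and the extreme points lie on its upper boundary. It follows that

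$$\{I=I_0\}=\{Y_i=\gamma_0(X_i)\text{ for }i\in I_0\}\cap\{Y_j<\gamma_0(X_j)\text{ for }j\notin I_0\},$$

and that $\gamma=\gamma_0$ on this event.

Let $\mathcal F$ be the $\sigma$-field generated by $I$ and $(Y_i)_{i\in I}$. Then $\gamma$ is $\mathcal F$-measurable. Given $\mathcal F$, the outputs $Y_j$, $j\notin I$, are independent, and each has its original law conditioned on $Y_j<\gamma(X_j)$.

For each value of $I$ and $(Y_i)_{i\in I}$, we define a new model $P'$ with frontier $\gamma$. The firms in $I$ have inefficiency zero. For $j\notin I$, the output $Y_j$ has density proportional to

$$f_j\big(\{g(X_j)-t\}_+\big)\,\mathbf 1\{t<\gamma(X_j)\},\qquad t\in\mathbb R,$$

and the outputs are independent. This density is nondecreasing in $t$ up to $\gamma(X_j)$, so $P'$ satisfies (A1).

If $\gamma(X_j)\le g(X_j)$, the law of $Y_j$ under $P'$ equals its conditional law given $\mathcal F$. Otherwise it is a mixture that gives this conditional law the weight $[1+f_j(0)\{\gamma(X_j)-g(X_j)\}]^{-1}$. We may assume $T(x,y)<\infty$, since the remaining outcomes contribute nothing to the right side of (2.3). Consequently

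$$P(\,\cdot\mid\mathcal F)\le e^{T(x,y)}P'(\,\cdot\,).$$

The event $\{\hat g(x)\le y\}$ equals $\{\gamma(x)=y\}$ and so belongs to $\mathcal F$. On this event $y$ is the true frontier value under $P'$, and honesty gives $P'(y\notin B)\le\alpha$. Hence $P(y\in B\mid\mathcal F)\ge(1-\alpha e^{T(x,y)})_+$ there. Taking expectations proves (2.3). ∎

### 4.3 Two lemmas

The first lemma is a version of the usual error bound for polynomial envelopes.

**Lemma 1** *Assume (A2) and $g\in\mathcal G(\beta,R)$. Let $q_b$ be computed from $n_1$ firms, with $b\ge1/n$, and put*

$$\varepsilon=b^2\{\log(e+1/b)\}^{-\beta}+\frac{\log n}{n_1b^p}.$$

*If $\varepsilon$ is sufficiently small, then $\sup_{\mathcal X}|q_b-g|\le C\varepsilon$ with probability at least $1-n^{-2}$.*

*Proof.* By equivalence of norms, there is a $C_1$ such that every polynomial $Z$ of degree at most two on the unit cube satisfies $\sup|Z|\le C_1\int|Z|$ and $\sup|\nabla Z|\le C_1\sup|Z|$. Fix an integer $k\ge4C_1^2\sqrt p$, and divide the unit cube into $k^p$ subcubes. Suppose $Z$ is nonnegative at some point of each subcube. Then $Z\ge-C_1\sqrt p\,k^{-1}\sup|Z|$ everywhere, so $\int|Z|\le\int Z+\sup|Z|/(2C_1)$. This gives

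$$\sup|Z|\le2C_1\int Z. \tag{4.1}$$

Now divide each cube of side $b$ into $k^p$ subcubes. By (A2) and a union bound, for a large constant $C_2$ the following event has probability at least $1-n^{-2}$: every subcube contains one of the $n_1$ firms with $U_i\le C_2\varepsilon$. We work on this event.

On a cube of side $b$, let $t$ be the quadratic Taylor polynomial of $g$ at the centre. Enlarging $C_2$, we have $|g-t|\le C_2\varepsilon$, so $t+C_2\varepsilon$ is feasible. Let $q$ be any feasible polynomial whose integral is not larger. Then $q-t+2C_2\varepsilon$ is nonnegative at a point of each subcube and has average at most $3C_2\varepsilon$. By (4.1), after rescaling, $|q-g|\le C\varepsilon$ on the cube. The set of such $q$ is thus compact, so the minimum is attained, and every minimizer obeys the bound. ∎

For the main surface, $\varepsilon\le Cr_n\{(\log n)^{2/p-\beta}L^6+L^{1-3p}\}$. If $\beta>2/p$ this is $o(r_n/L)$. Hence, for large $n$,

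$$P\{g\le h\le g+2r_n/L\text{ on }\mathcal X\}\ge1-n^{-2}. \tag{4.2}$$

The second lemma shows that a good trial surface excludes points far above $g$.

**Lemma 2** *Assume (A2). Let $x\in\mathcal X$, and let $\ell$ be affine with $\ell\ge g$ on $\mathcal X$ and $\ell(x)=g(x)$. Let $\#J\ge n/2$ and $0<H\le1/M$. Put*

$$D(H)=\{u\in\mathcal X\mid \ell(u)-g(u)\le H\},\qquad m=nH\operatorname{vol}D(H).$$

*Outside an event of probability at most $Ce^{-cm}$, every $h$ with $g\le h\le\ell+H$ on $\mathcal X$ satisfies*

$$\Lambda(\hat g_{x,\,g(x)+11H})\ge e^{cm}.$$

*The constants depend only on $p$ and $c_0$.*

*Proof.* We may assume $m>0$. The set $D=D(H)$ is convex and contains $x$. By John's theorem it contains an ellipsoid of volume at least $c\operatorname{vol}D$. Inside this ellipsoid choose sets $D_0,\dots,D_p$ and a concentric ellipsoid $D'$, all of volume at least $c\operatorname{vol}D$, such that $D'$ lies in the convex hull of any points $u_0\in D_0,\dots,u_p\in D_p$. For a ball, small neighbourhoods of the vertices of a regular simplex will do, and the general case is an affine image.

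With probability at least $1-(p+1)e^{-cm}$, each $D_j$ contains a firm with $U_i\le H$. Then

$$\hat g\ge\ell-2H\quad\text{on }D'. \tag{4.3}$$

By concavity, $\gamma=\hat g_{x,g(x)+11H}$ then satisfies $\gamma>\ell+4H$ on $D''=(x+D')/2\subset D$.

Consider a firm $i\in J$ with $X_i\in D''$ and $U_i\le MH$. We have $h(X_i)-Y_i\le2H+MH$, so $Y_i^*\le\ell(X_i)+4H<\gamma(X_i)$. The number of such firms is binomial with mean at least $cMm$. By Chernoff's inequality, it exceeds half its mean with probability at least $1-e^{-cm}$.

Finally, the indicator in (2.1) equals 1 because $h\ge g$, and $(1+1/M)^M\ge2$. ∎

We record a consequence for $g\in\mathcal G(\beta,R)$. The Hessian has oscillation at most $R$ and $0\le g\le1$, so the Hessian is bounded in terms of $p$ and $R$. Hence $\operatorname{vol}D(H)\ge cH^{p/2}$ for all $x$ and all $H\le1$.

Suppose that a trial surface of weight $\pi$ satisfies $g\le h\le g+\delta$ with probability at least $1-n^{-2}$. Put

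$$H_0=\delta+C\{n^{-1}\log(2/(\alpha\pi))\}^{2/(p+2)},$$

with $C$ so large that $\pi e^{cm}\ge1/\alpha$ whenever $H_0\le H\le1$. For $H_0\le H\le1/M$, Lemma 2 gives

$$P\{B_n(x)\text{ meets }[g(x)+11H,\infty)\}\le n^{-2}+C\exp(-cnH^{1+p/2}). \tag{4.4}$$

Since $M\le L$, the right side is $O(n^{-2})$ at $H=1/M$. By monotonicity, the left side is $O(n^{-2})$ for all larger $H$.

### 4.4 Proofs of Theorem 3 and Corollary 1

Write $\rho=\rho_n$, $y=g(x)+s\rho$ and $\gamma=\hat g_{x,y}$. Let $\ell$ be the tangent plane of $g$ at $x$. We transform an input–output pair $(u,t)$ into

$$v=\rho^{-1/2}A^{1/2}(u-x),\qquad z=\{t-\ell(u)\}/\rho .$$

Let $v_i$ be the transformed inputs and $\eta_n$ the transformed sample. Let $g_n$, $\varphi_n$ and $\varphi_{n,s}$ be the transforms of $g$, $\hat g$ and $\gamma$. Then $g_n(v)\to-|v|^2$ locally uniformly, together with its gradient.

By definition $nf_0\rho^{1+p/2}(\det A)^{-1/2}=1$. So (A3) and the Poisson approximation of binomial processes give $\eta_n\to\eta$ in distribution in the vague topology.

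With $J$ and $M=L$ as for the main surface, consider also

$$\nu_n=\frac1M\sum_{i\in J}\delta_{(v_i,\,U_i/(M\rho))},\qquad \mu_n=\rho\sum_{i=1}^nf(0\mid X_i)\,\delta_{v_i}.$$

We have $\#J/n\to1$ and $M\rho\to0$. Hence their mean measures converge to Lebesgue measure on $\mathbb R^p\times[0,\infty)$ and on $\mathbb R^p$, respectively. On bounded sets their variances are $O(1/M)$ and $O(\rho)$. So both converge in probability to Lebesgue measure. By Skorokhod's theorem we may argue as if $(\eta_n,\nu_n,\mu_n)$ converged almost surely.

We first show that

$$\varphi_{n,s}\to\varphi_s\quad\text{and}\quad\varphi_n\to\varphi\quad\text{locally uniformly.} \tag{4.5}$$

Both limits are almost surely finite everywhere. Fix $v_0$. Every convex combination of finitely many points of $\eta\cup\{(0,s)\}$ is a limit of such combinations for $\eta_n\cup\{(0,s)\}$. Apply this at the vertices of a small simplex around $v_0$. Concavity of $\varphi_{n,s}$ and continuity of $\varphi_s$ then give $\liminf\varphi_{n,s}(v_0)\ge\varphi_s(v_0)$.

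Conversely, let $a$ be an affine function supporting $\varphi_s$ at $v_0$, and let $\epsilon>0$. Since $g_n$ is concave and tends to $-|v|^2$, the sets $\{a(v)+\epsilon\le z\le g_n(v)\}$ eventually lie in one compact subset of $\{z\ge a(v)+\epsilon\}$. This subset contains no point of $\eta$, and hence eventually no point of $\eta_n$. In the original coordinates, $a+\epsilon$ has gradient $\nabla g(x)+O(\rho^{1/2})$, so it eventually belongs to $\mathcal G$. Thus $\varphi_{n,s}\le a+\epsilon$ for large $n$.

Pointwise convergence of concave functions to a finite limit is locally uniform. The same argument applies to $\varphi_n$, and (4.5) follows.

Next we localize $w_n=(\varphi_{n,s}-g_n)_+$. The tangent plane of $g_n$ at $v$ takes the value $g_n(v)-v\cdot\nabla g_n(v)$ at the origin. This value is nondecreasing along rays and tends to $|v|^2$ locally uniformly. For large $n$ it therefore exceeds $s$ whenever $|v|\ge1+\sqrt{s_+}$. Such a tangent plane is monotone in the original coordinates, and it lies above the data and above $(0,s)$. Hence $w_n(v)=0$ for these $v$.

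So the $w_n$ are supported in a fixed ball and converge uniformly to $(\varphi_s+|v|^2)_+$. In particular,

$$T(x,y)=\int w_n\,d\mu_n\to\tau(s). \tag{4.6}$$

For the main surface, firm $i\in J$ is counted in $N(\gamma)$ exactly when

$$U_i/M+(1+1/M)(h-g)(X_i)<(\gamma-g)(X_i).$$

On the event in (4.2), the second term lies between 0 and $\epsilon_n\rho$, where $\epsilon_n=4r_n/(L\rho)\to0$. There we have

$$\nu_n\{(v,t)\mid t+\epsilon_n<w_n(v)\}\le N(\gamma)/M\le\nu_n\{(v,t)\mid t<w_n(v)\}.$$

Both bounds tend to $\tau(s)$, and $M\log(1+1/M)\to1$. Writing $\Lambda^{(1)}$ for the statistic of the main surface, we conclude that

$$\big(\{\hat g(x)-g(x)\}/\rho,\ T(x,y),\ \Lambda^{(1)}(\gamma)\big)\to\big(\varphi(0),\ \tau(s),\ e^{\tau(s)}\big) \tag{4.7}$$

in distribution.

Moreover $P\{\varphi(0)=s\}=0$. Indeed, only finitely many points of $\eta$ lie above any nonvertical hyperplane, so $(0,\varphi(0))$ is a convex combination of at most $p+1$ points of $\eta$. Almost surely, the fixed point $(0,s)$ is not such a combination.

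Apply Theorem 2 conditionally on the inputs and use (4.7). This proves (2.5), in particular for $B_n'=B_n(x)$. On the other hand $\Lambda_n\ge(1-1/L)\Lambda^{(1)}$, so for uniform $V$,

$$P\{y\in B_n(x)\}\le E\big[\mathbf 1\{\hat g(x)\le y\}\{1-\alpha(1-1/L)\Lambda^{(1)}(\gamma)\}_+\big]\to Q_\alpha(s).$$

This proves (2.4) and completes the proof of Theorem 3.

We turn to the corollary. By (A3), $0<g(x)<1$. For any confidence set $B$, the ratio $E|B|/\rho$ is the integral of $P\{g(x)+s\rho\in B\}$ over those $s$ with $g(x)+s\rho\in[0,1]$. The lower bound thus follows from (2.5) and Fatou's lemma.

For the upper bound, repeat the proof of (4.3) with the ellipsoid replaced by a ball of radius $c\sqrt H$ around $x$. This gives

$$P\{\hat g(x)<g(x)-2H\}\le C\exp(-cnH^{1+p/2})\qquad\text{for }H\le1.$$

Together with (4.2) and (4.4), it bounds the integrand for $B_n(x)$ by $C\exp(-c|s|^{1+p/2})+Cn^{-2}$. The range of integration has length $1/\rho$, so the second term is negligible. Dominated convergence gives the finite limit $\kappa_\alpha$. For $V=1$, the same bound and (4.7) give

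$$\limsup_nE|B_n(x)|/\rho\le\kappa_\alpha':=\int P\{\varphi(0)\le s,\ \tau(s)\le\log(1/\alpha)\}\,ds .$$

It remains to let $\alpha\to0$. For $s>0$, the hull $\varphi_s$ lies below the concave majorant of the paraboloid and $(0,s)$, so $\tau(s)\le\tau_0(s)$. Since $\tau_0(s_\alpha)=\log(1/\alpha)$,

$$\kappa_\alpha'\ge\kappa_\alpha\ge\int_0^{s_\alpha}(1-\alpha e^{\tau_0(s)})\,ds .$$

The last integral is positive and equivalent to $s_\alpha$.

The scaling $(v,z)\mapsto(v/\sqrt s,z/s)$ turns $\eta$ into a Poisson process of intensity $s^{1+p/2}$ below the same paraboloid. Its hull converges to the paraboloid as $s\to\infty$, so $\tau(s)/\tau_0(s)\to1$ in probability. Also, the rescaled volume exceeds a constant $c$ as soon as each of $p+1$ fixed sets surrounding the vertical axis contains a point. Hence

$$P\{\tau(s)\le cs^{1+p/2}\}\le C\exp(-cs^{1+p/2}),$$

with constants depending only on $p$. These two facts show that, for each $\epsilon>0$, the range $s>(1+\epsilon)s_\alpha$ contributes $o(s_\alpha)$ to $\kappa_\alpha'$. The range $s<0$ contributes $E|\varphi(0)|<\infty$. Thus $\kappa_\alpha'\le\{1+o(1)\}s_\alpha$. ∎

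### 4.5 Proof of Theorem 4

We use two results of Bárány and Larman (1988) and Groemer (1974). Let $\mathcal K\subset\mathbb R^{p+1}$ be a convex body with volume between 1 and 2. Then, with $C$ depending only on $p$:

* the convex hull of $k$ independent uniform points of $\mathcal K$ misses an expected volume of at most $C(k+1)^{-2/(p+2)}$;
* the union of all caps of $\mathcal K$ of volume at most $t$ has volume at most $Ct^{2/(p+2)}$.

Here a cap is the intersection of $\mathcal K$ with a half-space. We take $\mathcal K$ to be the closure of $\{(u,t)\mid u\in\mathcal X,\ -1\le t\le g(u)\}$.

For part (i), we split $B_n(x)$ at $g(x)$ and begin with the lower piece. A uniform point of $\mathcal K$ has input density at most 2, and the distribution function of its depth below $g$ is at most $\min(t,1)$. By (A2) we can therefore couple each firm, with probability $c_0^2/2$, to a uniform point of $\mathcal K$ lying vertically below it. The convex hull of these points lies below $\hat g$, and their number is binomial. The first result above gives

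$$E\int_{\mathcal X}\min\{1,g(x)-\hat g(x)\}\,dx\le Cr_n .$$

It remains to bound $\int EZ(x)\,dx$, where $Z(x)$ is the length of the part of $B_n(x)$ above $g(x)$. Whenever (4.4) applies, integration over $H$ gives $EZ(x)\le CH_0$ uniformly in $x$.

Let $\beta>2/p$. By (4.2) we may use the main surface, with $\pi\ge1/2$ and $\delta=2r_n/L$. Then $H_0\le Cr_n$.

Let $0\le\beta<2/p$. In the second group choose $b=2^{-j}$ within a factor 2 of $\{(\log n)^{1+\beta}/n\}^{1/(p+2)}$. In Lemma 1, $\varepsilon$ is then of exact order $r_n(\log n)^{(2-p\beta)/(p+2)}$. Choose $2^{-k}$ between $C\varepsilon$ and $2C\varepsilon$, with $C$ as in that lemma. The resulting surface has $\delta\le3C\varepsilon$ and $\log(1/\pi)=O(\log\log n)$. Hence $H_0=O(\varepsilon)$, as required.

For general $g$, let $x\in(1/n,1)^p$ be a point of differentiability, with tangent plane $\ell$. The remaining points have measure at most $p/n$. Since $\ell(0)\ge0$ and $\ell(x)\le1$, all coefficients of $\ell$ lie in $[0,n]$. Rounding them up gives a surface of the third group with $\ell\le h\le\ell+(p+1)n^{-2}$ on $\mathcal X$ and weight at least $n^{-C}$.

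Let $H(x)$ solve $nH\operatorname{vol}D(H)=C_3\log n$, where $C_3$ is a large constant. Then $H(x)\ge C_3(\log n)/n$, so $g\le h\le\ell+H(x)$. If $H(x)\le1$, Lemma 2 with $M=1$ gives $P\{Z(x)>11H(x)\}\le1/n$. In all cases,

$$EZ(x)\le11\min\{1,H(x)\}+1/n .$$

The cap of $\mathcal K$ above $\ell-H(x)$ has volume at most $C_3(\log n)/n$. It contains the vertical segment of length $\min\{1,H(x)\}$ below $(x,g(x))$. The second result above therefore gives

$$\int\min\{1,H(x)\}\,dx\le C(\log n/n)^{2/(p+2)} .$$

This proves (i).

For part (ii), let $g_0(u)=\sum_{k=1}^p(3u_k-u_k^2)/(4p)$. Let $\psi$ be a smooth function with values in $[0,1]$, supported in $(0,1)^p$ and equal to 1 on $[1/4,3/4]^p$. Put

$$1/b=\big\lceil\{n/(\log n)^{1+\beta}\}^{1/(p+2)}\big\rceil,\qquad K=b^{-p},\qquad a=c_1b^2(\log n)^{-\beta}.$$

Divide $\mathcal X$ into $K$ cells of side $b$, and let $\psi_j$ be the copy of $a\psi$ rescaled to cell $j$. For $\sigma\in\{0,1\}^K$ let $g_\sigma=g_0+\sum_j\sigma_j\psi_j$. We have

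$$\|D^2g_\sigma(u)-D^2g_\sigma(u')\|\le Cc_1(\log n)^{-\beta}\min(1,|u-u'|/b).$$

The gradient of $g_0$ is bounded away from zero and its Hessian is negative definite. So all $g_\sigma$ belong to $\mathcal G(\beta,R)$ if $c_1\le1/64$ is small enough.

Draw $\sigma$ uniformly from $\{0,1\}^K$. The likelihood factorizes over the cells, so the $\sigma_j$ are independent given the data. If no firm in cell $j$ lies above $g_0$, the posterior odds of $\sigma_j=1$ are $e^{-t_j}$, where $t_j=\sum_i\psi_j(X_i)$.

Call cell $j$ *undecided* if no firm in it lies above $g_0$ and $t_j\le(\log n)/8$. Since $\sum_jt_j\le na\le c_1K\log n$, the second condition fails in at most $K/8$ cells. The first holds whenever $\sigma_j=0$. Hence, with probability tending to one, at least $K/4$ cells are undecided. In each of them both values of $\sigma_j$ have posterior probability at least $n^{-1/8}/2$.

Call cell $j$ *narrow* if, at some point $u$ with $\psi_j(u)=a$, the interval $B_n'(u)$ fails to contain one of $g_0(u)$ and $g_0(u)+a$. In a narrow cell, at least one value of $\sigma_j$ is incompatible with coverage. If $K/8$ or more undecided cells are narrow, the posterior probability of simultaneous coverage is at most

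$$(1-n^{-1/8}/2)^{K/8}.$$

This tends to zero, because $K\ge n^{1/4}$ for large $n$.

The overall coverage probability is at least $1-\alpha$. So, with probability at least $1-\alpha-o(1)$, at least $K/8$ cells are not narrow. On this event $W(B_n')\ge2^{-p}a/8$. Averaging over $\sigma$ shows that $EW(B_n')\ge ca$ for some $g_\sigma$. Since $a$ is of exact order $r_n(\log n)^{(2-p\beta)/(p+2)}$, this proves (ii). ∎
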